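# Optimal Redundancy of a Fault Tolerant Hidden Layer with Binary Encoded Outputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many hidden units are needed to drive k binary outputs correctly, for all 2^k output words, despite any t stuck-at faults? We study layered nets of symmetric sigmoidal units, where an output is correct if its sign is correct. We count the units of the last hidden layer. When the input patterns are linearly independent, as in encoding problems, no other hidden layer is needed.

Without faults, k units are necessary and sufficient, and replicating this minimal net takes at least (2t+1)k. We show that **k+12 units tolerate all single faults, for every k**. If k+1 is the order of a Hadamard matrix, then k+3 suffice, and k+1 never do.

For each fixed t ≥ 2, the optimal number of spare units is Θ(log k). It is **Θ(t²), with no logarithmic factor**, for k^δ ≤ t ≤ √k and any fixed δ > 0. It is Θ(t√k) for t ≥ √k. Thus the relative overhead can vanish exactly when t = o(√k).

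The orders for multiple faults come from an equivalence. For 2 ≤ t ≤ √k, up to constant factors in its value and in t, the optimal number of spare units is the least rank of a matrix that is entrywise within 1/t of the k×k identity.

## I Introduction

Phatak and Koren [1] make a feedforward net fault tolerant by replicating its hidden units. There is no voter: the weighted sums in the output units absorb the errors. They prove that at least three groups of hidden units are needed if some output link is essential. They conclude that Triple Modular Redundancy (TMR) is usually the best route to complete fault tolerance. Their analytical examples include encoding problems with localized outputs, whose minimal nets were found in [2]. Their vowel experiments also use a straight binary encoding of the classes.

The binary encoding raises a question that replication hides. A minimal net with k binary outputs has k hidden units, all of them indispensable. Replication protects each one separately. *Can they share their spare units, when the only decoder available is the weighted sum in each output unit? If so, how few spares are enough?*

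Several works touch on this question. Tchernev, Mulvaney and Phatak [3] studied perfect fault tolerance for the localized encoder with larger hidden layers. Judd and Munro [4] observed experimentally that unreliable hidden units learn error correcting codes. El Mhamdi and Guerraoui [5] bounded the number of failures that a given net can withstand.

The closest theoretical work is that of Raviv et al. [6]. They ask for one code that protects a family of threshold units, and they express robustness as an ℓ₁ distance to the separating hyperplane. They use binary linear codes, and show that one parity bit protects units with ±1 weights against one erasure. Roth's analog codes [7] use real symbols, but the decoder is not restricted to one weighted sum per bit. Kashin representations [8] resist damage to some of their coefficients, at a constant factor of redundancy. To our knowledge, none of these works determines the number of spare units.

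We denote this number by R(k,t) and prove the following for the model of Section II.

| Faults | Spares for replicating a minimal net | R(k,t) |
|---|---|---|
| t = 1 | at least 2k | between 2 and 12; at most 3 if k+1 is a Hadamard order |
| fixed t ≥ 2 | at least 2tk | Θ(log k) |
| k^δ ≤ t ≤ √k, δ > 0 fixed | at least 2tk | Θ(t²) |
| t ≥ √k | at least 2tk | Θ(t√k) |

The first row is smaller than binary coding theory allows. With two-valued hidden units, the Hamming bound forces at least log₂ k spares under any decoder.

The third row is smaller than the usual route through almost Euclidean subspaces of ℓ₁ allows. That route requires ‖y‖₂ ≤ ‖y‖₁/t on a subspace of codimension R. For t = k^δ with δ < 1/2, the theorem of Garnaev and Gluskin [9] then forces R = Ω(t² log k).

Between the second and third rows, our bounds differ by a factor O(min{log t, log k/log t}). We show that the remaining problem is equivalent, up to constants, to finding the approximate rank of the identity matrix [10].

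Section II fixes the model. Section III builds fault tolerant nets from matrices with one geometric property, and Section IV derives lower bounds. Single faults are treated in Section V and multiple faults in Section VI. One geometric lemma is proved in the appendix.

## II Nets, Tasks and Faults

**(a) Nets :** Links join consecutive layers only, and there is at least one hidden layer. A unit applies the symmetric sigmoid f(u) = 2/(1+e^{−u}) − 1 to its resultant input, which is its weighted sum minus its bias. The *width* of a net is the number m of units in its last hidden layer.

**(b) Tasks :** A task is a finite set of distinct input vectors, each with a target word s ∈ {−1,1}^k. Output i is correct if its resultant input is nonzero and has the sign s_i. A task is *full* if all 2^k words occur as targets.

The basic full task is the *binary encoding problem*. It has 2^k input units, exactly one of which is on, and the target is the index of that unit in binary.

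**(c) Faults :** As in [1], let W be the larger of the greatest parameter magnitude in the net and a fixed value that saturates a unit. A fault is one of the following:

- the output of a hidden unit is stuck at some value in [−1,1];
- a weight or bias in any layer, including the output layer, is stuck at some value in [−W,W].

This includes the stuck-at 0 and ±W faults of [1]. A net is *t-tolerant* if every output is correct on every pattern under every set of at most t faults. Our constructions tolerate all these faults. Our lower bounds use only units of the last hidden layer stuck at ±1.

Define R(k,t) so that k + R(k,t) is the least width of a t-tolerant net with one hidden layer for the binary encoding problem. This particular task is only a convenience. Every lower bound below holds for the width of any net on any full task. Every upper bound is attained on every task, with at most two hidden layers.

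## III A Procedure for Sharing Spare Units

For a k×m matrix A with entries in [−1,1], define its *gain*

$$g(A)=\min_{\lambda\ne0}\frac{\|A^T\lambda\|_1}{\|\lambda\|_1}.$$

The set A[−1,1]^m has support function ‖Aᵀλ‖₁, and the cube [−g,g]^k has support function g‖λ‖₁. Therefore

$$g(A)\ge g\quad\Longleftrightarrow\quad A[-1,1]^m\supseteq[-g,g]^k. \tag{1}$$

Deleting rows cannot decrease the gain. The gain of a block diagonal matrix is the least gain of its blocks.

Given A with g(A) > 2t and a task with linearly independent inputs, build a net as follows.

**Step 1.** Fix γ with 2t < γ < g(A). By (1), each target s has a vector x(s) ∈ (−1,1)^m with Ax(s) = γs. It can be found by linear programming.

**Step 2.** Choose the first layer weights so that the hidden layer outputs x(s) on every pattern with target s. After applying f⁻¹, this is a linear system, which is solvable because the inputs are independent.

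**Step 3.** Give the output units zero biases and the weight matrix W₀A. Here W₀ is at least the saturation value and at least the magnitude of every other parameter.

**Theorem 1 :** *Let A be a k×m matrix with entries in [−1,1] and g(A) > 2t. Every task with k outputs has a t-tolerant net of width m with at most two hidden layers. If the inputs are linearly independent, one hidden layer suffices.*

**Proof :** Consider first the net just built. We have W ≤ W₀, and the resultant input of output i is γW₀s_i. It is a sum of m+1 terms, counting the bias. Each term lies in [−W₀,W₀], with or without faults, and each fault affects at most one term. Hence t faults change the sum by at most 2tW₀ < γW₀.

Now take any task, with P patterns. Project the inputs onto a line on which they are distinct, and put a steep sigmoid just below each of the P points. The P×P matrix of outputs approaches the matrix with +1 on and below the diagonal and −1 above it. That matrix is invertible, so sufficiently steep sigmoids make the patterns linearly independent.

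Feed this layer to the net above. Replicate the layer N times and divide its outgoing weights by N, keeping W₀ fixed. Faults in the new layer change the output of each fault-free unit of the next layer by O(1/N). For large N, their total effect on any output unit is less than the spare margin (γ−2t)W₀. **Q.E.D.**

Taking A = I and t = 0 shows that width k suffices in the absence of faults.

## IV Lower Bounds on the Number of Spare Units

**Lemma 1 :** *Suppose a net of width m is t-tolerant on a full task, and let w be its k×m matrix of output weights.*

*(i) For every λ ≠ 0 and every set S of at most t indices, the vector y = wᵀλ satisfies*

$$\sum_{j\in S}|y_j|<\sum_{j\notin S}|y_j|. \tag{2}$$

*(ii) If t ≥ 1, some k×m matrix A with entries in [−1,1] has g(A) > t.*

**Proof :** Put sgn 0 = 1, and let b be the vector of output biases. Given λ ≠ 0, let s_i = sgn λ_i. Let x⁺ and x⁻ be the outputs of the last hidden layer on patterns with targets s and −s.

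(i) Stick each unit j ∈ S at −sgn y_j for the first pattern and at sgn y_j for the second. Call the resulting vectors x̃⁺ and x̃⁻. All outputs remain correct, so

$$\langle\lambda,w\tilde x^+-b\rangle>0>\langle\lambda,w\tilde x^--b\rangle .$$

Subtracting gives

$$0<\langle y,\tilde x^+-\tilde x^-\rangle\le2\sum_{j\notin S}|y_j|-2\sum_{j\in S}|y_j|.$$

(ii) By (i), no row of w is zero and m > 2t. Let S_i index the t entries of largest magnitude in row i, and let μ_i > 0 be their mean magnitude. Set A_ij = 0 for j ∈ S_i and A_ij = w_ij/μ_i otherwise. Then |A_ij| ≤ 1.

For each of the two patterns, stick the units of S_i at the values that most oppose output i. This gives

$$\pm s_i\Big(\sum_{j\notin S_i}w_{ij}x^\pm_j-b_i\Big)>t\mu_i .$$

Adding the two inequalities gives s_i(Az)_i > t for every i, where z = (x⁺−x⁻)/2 ∈ [−1,1]^m. Hence ‖Aᵀλ‖₁ ≥ ⟨λ,Az⟩ > t‖λ‖₁. **Q.E.D.**

Inequality (2) is the null space property of sparse recovery [11]. With S empty, it shows that w has rank k, so k is the minimal width without faults. It also shows that every nonzero vector in the row space has more than 2t nonzero entries.

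If a minimal net is replicated, its row space contains a nonzero vector supported on the copies of one unit. Replication of a minimal net therefore needs at least 2t+1 groups.

Define the *approximate rank of the identity* by

$$\rho(k,\varepsilon)=\min\{\operatorname{rank}V:\ V\in\mathbb R^{k\times k},\ |V_{ij}-I_{ij}|\le\varepsilon\text{ for all }i,j\}.$$

**Theorem 2 :** *Suppose a net of width m = k+r is t-tolerant on a full task, with t ≥ 1. Then:*

*(a) r ≥ 2t;*

*(b) r ≥ log₂(2m) if t ≥ 2;*

*(c) r ≥ ρ(k,1/t);*

*(d) m > t√k.*

**Proof :** Let E be the row space of w, and let A be the matrix of Lemma 1(ii).

(a) Since E has codimension r, it contains a nonzero vector with at most r+1 nonzero entries. Thus r+1 > 2t.

(b) We use a packing argument in the manner of Danzer and Grünbaum [12]. Give the r-dimensional space ℝ^m/E the quotient ℓ₁ norm. The difference of two distinct vectors u, u′ among ±e₁,…,±e_m has norm 2 and at most two nonzero entries. By (2), ‖u−u′+y‖₁ ≥ 2 for every y ∈ E.

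The images of these 2m vectors are therefore the centers of disjoint open unit balls, all inside a ball of radius 2. Comparing volumes gives 2m ≤ 2^r.

(c) Each column Ae_j lies in [−1,1]^k. By (1), there is a vector z_j with Az_j = Ae_j and ‖z_j‖_∞ ≤ 1/t. The m×m matrix with columns e_j − z_j is entrywise within 1/t of the identity. Its columns lie in the kernel of A, which has dimension r. Take its leading k×k block.

(d) For a uniformly random s ∈ {−1,1}^k, every column a of A satisfies 𝔼|⟨a,s⟩| ≤ ‖a‖₂ ≤ √k. Hence tk < 𝔼‖Aᵀs‖₁ ≤ m√k. **Q.E.D.**

## V Complete Tolerance of Single Faults

By Theorem 1, a gain above 2 is enough. A Hadamard matrix with one row removed has gain at least 2. We show that two more columns remove every case of equality.

**Theorem 3 :** *For every k, 2 ≤ R(k,1) ≤ 12. If k+1 is the order of a Hadamard matrix, for example a power of two, then R(k,1) ≤ 3.*

**Proof :** The lower bound is Theorem 2(a).

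**[I]** Let n = k+1 be a Hadamard order. Take a Hadamard matrix whose first row is all ones, and delete that row. The remaining k×n matrix H has zero row sums and satisfies HHᵀ = nI. Any two of its columns χ₁,…,χ_n differ in exactly n/2 positions.

Let ζ be the vector with entries ζ_a = e^{2πi(a−1)/n}. Form A by appending to H the real and imaginary parts of Hζ/n. This matrix has k+3 columns, and its entries lie in [−1,1].

Let λ ≠ 0, scaled so that y = Hᵀλ has ‖y‖₁ = 2. The entries of y sum to zero. Thus y = p − p′ for probability vectors p and p′ with disjoint supports, and

$$\lambda=\frac1nHy=\frac1n\sum_{a,b}p_ap'_b(\chi_a-\chi_b). \tag{3}$$

Since ‖χ_a−χ_b‖₁ = n, we get ‖λ‖₁ ≤ 1. There are two cases.

(A) *Both supports have at least two elements.* Choose a ≠ a′ in the first and b ≠ b′ in the second. The positions where χ_a and χ_{a′} differ form a set of size n/2. So do the positions where χ_b and χ_{b′} differ. There are only n−1 positions, so the two sets meet.

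At a common position, the sum in (3) contains both a positive and a negative term. Hence ‖λ‖₁ < 1, while ‖Aᵀλ‖₁ ≥ 2.

(B) *One support is a single point.* Replacing λ by −λ if necessary, we have y = e_a − p′ with p′_a = 0. The last two entries of Aᵀλ are the real and imaginary parts of

$$\frac1n\Big(\zeta_a-\sum_bp'_b\zeta_b\Big).$$

This number is nonzero, because a point of the unit circle is not a convex combination of other points of the circle. Hence ‖Aᵀλ‖₁ > 2, while ‖λ‖₁ ≤ 1.

In both cases ‖Aᵀλ‖₁ > 2‖λ‖₁. Compactness of the unit sphere gives g(A) > 2, and Theorem 1 applies.

**[II]** Now let k be arbitrary. If k ≤ 13, apply part [I] with the least n ∈ {4,8,12,16} that exceeds k, and delete surplus rows. This uses at most k+6 columns.

If k ≥ 14, choose an odd N ≥ 7 with 2N ≤ k ≤ 2N+3. We use two known results.

- Every odd integer greater than 5 is a sum of three primes (Helfgott [13]).
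- For every odd prime p, 2(p+1) is a Hadamard order (Paley [14]).

If N is a sum of three odd primes p₁, p₂, p₃, take the orders 2(p_i+1). Otherwise N = 2+2+p with p odd, and we take the orders 12 and 2(p+1). In either case we have at most three Hadamard orders, and their sum is 2N+6.

The block diagonal matrix formed from the corresponding matrices of part [I] has gain above 2. It has at least 2N+3 ≥ k rows and at most 2N+12 ≤ k+12 columns. Delete surplus rows. **Q.E.D.**

For example, eight binary encoded classes need at most six hidden units, against nine for triplication. The output weights are proportional to

$$\begin{pmatrix}1&1&-1&-1&\tfrac12&\tfrac12\\1&-1&1&-1&0&0\\1&-1&-1&1&\tfrac12&-\tfrac12\end{pmatrix}.$$

Theorem 3 is consistent with the three-group bound of [1], which concerns replication of a net with an essential link. It shows that the cost of that procedure can exceed the optimal cost by a factor of order k in spare units.

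The margin left after a fault is necessarily small in this construction. Suppose g(A) ≥ 2+η with 0 < η ≤ 1. The proof of Theorem 2(c) gives m vectors in an r-dimensional space, with maximum norm at most 3/2 and mutual distances at least η/3. Comparing volumes gives m ≤ (1+9/η)^r, so η tends to zero as k grows with r fixed. If a constant margin is wanted, the next section gives gain 3 with O(log k) spare units.

## VI Multiple Faults

We now prove a converse to Theorem 2(c). The first tool replaces many vectors by a few of them.

**Lemma 2 :** *Let v₁,…,v_n span a space of dimension d ≥ 1. There is a set J of at most 4d indices such that, for every λ,*

$$\sum_{j\in J}|\langle v_j,\lambda\rangle|\ \ge\ \frac d{2n}\sum_{j=1}^n|\langle v_j,\lambda\rangle|. \tag{4}$$

This is a one-sided, unweighted form of the ℓ₁ sparsification theorem of Reis and Rothvoss [15]. The appendix gives a short proof based on their volume method. We first use it to recover a form of Kashin's theorem (see [8]).

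**Lemma 3 :** *For every integer q ≥ 1 and every G > 0, there is a ±1 matrix with q rows, at most 4q + 16G√q columns, and gain at least G.*

**Proof :** Apply Lemma 2 to all 2^q sign vectors σ. Khintchine's inequality gives 𝔼|⟨σ,λ⟩| ≥ ‖λ‖₂/√3 ≥ ‖λ‖₁/√(3q). We obtain at most 4q columns with gain at least √q/4. Repeat each column ⌈4G/√q⌉ times. **Q.E.D.**

**Theorem 4 :** *For all k, t ≥ 1, with d = ρ(k, 1/(400t)),*

$$\rho(k,1/t)\ \le\ R(k,t)\ \le\ 48d+408\,t\sqrt d .$$

The idea is as follows. Let V be a matrix of rank d within ε of the identity. Then (I−V)/ε has entries in [−1,1], and it amplifies every λ with Vᵀλ = 0 by 1/ε. The difficulty is that Vᵀλ can cancel λ.

We divide the columns into O(d) blocks and add a large multiple of one selected column of V to every column in a block. Cancellation can then occur only if the block sums of λ are large. There are only O(d) such sums, so Lemma 3 protects them cheaply.

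**Proof :** The lower bound is Theorem 2(c). For the upper bound, we construct a matrix of gain at least 3t and apply Theorem 1.

If d > k/16, Lemma 3 with q = k and G = 3t gives

$$R(k,t)\le3k+48t\sqrt k\le48d+192t\sqrt d.$$

Assume from now on that d ≤ k/16.

**[I] Construction.** Put ε = 1/(400t). Let V attain ρ(k,ε) = d ≥ 1, and call its columns v₁,…,v_k. Choose J by Lemma 2 and let q = |J|. Then 1 ≤ q ≤ 4d ≤ k/4.

Partition the other k−q indices as evenly as possible into q blocks T_β, one for each β ∈ J. Their sizes satisfy

$$n_\beta\ge\frac kq-2\ge\frac k{2q}\ge\frac k{8d}. \tag{5}$$

Let Π be the projection of ℝ^k that sets the coordinates in J to zero. The matrix A has two kinds of columns.

*Main columns.* For each β ∈ J and j ∈ T_β, include

$$a_j=\frac1{33\varepsilon}\,\Pi\,(e_j-v_j+32v_\beta).$$

Every entry of e_j − v_j has magnitude at most ε. So does every entry of Πv_β, since Π removes the diagonal entry of v_β. Thus a_j ∈ [−1,1]^k.

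*Check columns.* Let Q map λ ∈ ℝ^k to the 2q numbers

$$\sum_{j\in T_\beta}\lambda_j\quad\text{and}\quad\lambda_\beta\qquad(\beta\in J).$$

Take a matrix C from Lemma 3 with 2q rows and gain at least 9t, and include the columns of QᵀC. Each row of QᵀC is a row of C, so its entries are ±1. The number of check columns is at most

$$8q+144t\sqrt{2q}\le32d+408t\sqrt d.$$

There are fewer than k main columns, so A has the required size.

**[II] Gain.** Fix λ and put μ = Πλ. For j ∈ T_β, let

$$y_j=33\varepsilon\langle a_j,\lambda\rangle=\mu_j-\langle v_j,\mu\rangle+32\langle v_\beta,\mu\rangle. \tag{6}$$

Define

$$Y=\sum_{j\notin J}|y_j|,\qquad D=\sum_{\beta\in J}\Big|\sum_{j\in T_\beta}\mu_j\Big|,$$

$$U=\sum_{j\notin J}|\langle v_j,\mu\rangle|,\qquad B=\sum_{\beta\in J}n_\beta|\langle v_\beta,\mu\rangle|.$$

By (4) and (5),

$$B\ge\frac k{8d}\cdot\frac d{2k}\,U=\frac U{16}.$$

Sum (6) over each block and solve for 32n_β⟨v_β,μ⟩. Taking absolute values and summing over β gives

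$$32B\le Y+D+U\le Y+D+16B.$$

Hence 16B ≤ Y + D. Solving (6) for μ_j instead gives

$$\|\mu\|_1\le Y+U+32B\le Y+48B\le4Y+3D. \tag{7}$$

The main columns contribute Y/(33ε) ≥ 12tY to ‖Aᵀλ‖₁. The check columns contribute

$$\|C^TQ\lambda\|_1\ge9t\|Q\lambda\|_1=9t\,(D+\|\lambda-\mu\|_1).$$

By (7), the total is at least 3t‖μ‖₁ + 9t‖λ−μ‖₁ ≥ 3t‖λ‖₁. **Q.E.D.**

To evaluate these bounds we use three known estimates of ρ, for k ≥ 2 and 0 < ε < 1.

**(E1)** Alon [10] proved that a k×k matrix with diagonal entries of magnitude at least 1/2 and off-diagonal entries of magnitude at most ε has rank at least c·log k/(ε² log(1/ε)). Here c > 0 is absolute and 1/(2√k) ≤ ε < 1/4.

**(E2)** We have ρ(k,ε) ≤ ⌈4ε⁻² ln k⌉. Take the Gram matrix of k random normalized sign vectors of that length, and apply Hoeffding's inequality with a union bound.

**(E3)** We have ρ(k,ε) ≤ 4ℓ²/ε², where ℓ = ⌈ln k/ln(ε⁻²)⌉. To see this, take a prime p in (ℓ²/ε², 2ℓ²/ε²]. There are p^ℓ ≥ k polynomials φ over 𝔽_p with degree at most ℓ and zero constant term. By Weil's bound [16, Theorem 5.38], the unit vectors p^{−1/2}(e^{2πiφ(a)/p})_{a∈𝔽_p} have pairwise inner products of modulus at most (ℓ−1)/√p ≤ ε. The real part of their Gram matrix has rank at most 2p.

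**Corollary :** *There are absolute constants c₁, c₂ > 0 such that the following hold.*

*(i) For 2 ≤ t ≤ √k, with L = log k/log t,*

$$c_1t^2L\ \le\ R(k,t)\ \le\ c_2t^2\min\{L^2,\log k\},$$

$$\rho(k,1/t)\ \le\ R(k,t)\ \le\ c_2\,\rho\big(k,1/(400t)\big).$$

*In particular, R(k,t) = Θ(log k) for fixed t ≥ 2, and R(k,t) = Θ(t²) for k^δ ≤ t ≤ √k with δ > 0 fixed.*

*(ii) For t ≥ √k, c₁t√k ≤ R(k,t) ≤ c₂t√k.*

*(iii) As k → ∞, R(k,t) = o(k) if and only if t = o(√k).*

**Proof :** (i) For t ≥ 5, the first lower bound follows from Theorem 2(c) and (E1). For t = 2, 3, 4 it follows from Theorem 2(b).

Let d be as in Theorem 4. For t ≥ 5, (E1) gives d ≥ ρ(k,1/t) = Ω(t²). For smaller t, the same conclusion follows from d ≥ 1. Hence Theorem 4 gives R(k,t) = O(d). Now apply (E2) and (E3), noting that L ≥ 2 and therefore ℓ ≤ L.

(ii) The upper bound is Theorem 4 with d ≤ k. If t ≥ 2√k, Theorem 2(d) gives R(k,t) ≥ t√k/2. If √k ≤ t < 2√k and k ≥ 4, then R(k,t) ≥ R(k,⌊√k⌋) = Ω(k) by (i). The finitely many remaining cases follow from R(k,t) ≥ 2.

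(iii) By (i) and monotonicity in t, R(k,t) = O(t² + √k) for t ≤ √k. This gives one direction. The lower bounds in (i) and (ii) give the other. **Q.E.D.**

## VII Conclusion

The hidden units that drive k binary outputs can share their spares, even though each output performs only one weighted sum. With symmetric sigmoids, at most twelve spares in the last hidden layer suffice for all single faults. Two faults already require logarithmically many on a full task. Once t is at least a fixed power of k, the cost is of order t², until the overhead becomes comparable to k at t ≈ √k.

These results count all hidden units when the inputs are linearly independent. For other tasks, the upper bounds count only the last hidden layer, and the layer before it may be large. The constructions also rely on analog hidden values.

Two gaps remain. When k+1 is a Hadamard order, we have not decided between two and three spares in general. When t grows more slowly than every power of k, the order of R(k,t) is tied by Theorem 4 to that of ρ(k,ε), which to our knowledge is still open.

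## VIII Appendix

**Proof of Lemma 2 :** We follow the idea of Reis and Rothvoss [15] that volume behaves convexly when segments are removed from a convex set. Here segments are both added and removed.

Identify the span of the vectors with ℝ^d. Let S_j = [−v_j,v_j], Z = S₁+⋯+S_n and p = d/n. Choose independent variables δ_j ∈ {0,1} with mean p, and let J = {j : δ_j = 1}. Starting from K₀ = Z/2, define

$$K_j=\begin{cases}K_{j-1}+(1/p-1)S_j&\text{if }\delta_j=1,\\ \{x:\ x+S_j\subseteq K_{j-1}\}&\text{if }\delta_j=0.\end{cases}$$

Each K_j is either empty or a compact convex set symmetric about the origin.

If v_j = 0, step j changes nothing. Otherwise, consider a line parallel to v_j that meets K_{j−1} in a segment of length h. With probability p, this length grows by 2(1/p−1)‖v_j‖₂. With probability 1−p, it shrinks by at most 2‖v_j‖₂. Its expected new value is therefore at least h. Integrating over lines and iterating gives

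$$\mathbb E\operatorname{vol}K_n\ge2^{-d}\operatorname{vol}Z. \tag{8}$$

Suppose K_n is nonempty. Step j changes the support function at λ by at most (δ_j/p−1)|⟨v_j,λ⟩|. Since K_n contains the origin,

$$0\le\max_{x\in K_n}\langle x,\lambda\rangle\le\sum_j\Big(\frac{\delta_j}p-\frac12\Big)|\langle v_j,\lambda\rangle|. \tag{9}$$

So J satisfies (4) whenever K_n is nonempty. It remains to find such an outcome with |J| ≤ 4d.

Inequality (9) also implies K_n ⊆ Σ_j(δ_j/p)S_j. For nonnegative c_j, the volume formula for zonotopes [17] is

$$\operatorname{vol}\sum_jc_jS_j=2^d\sum_{|F|=d}\big|\det(v_j)_{j\in F}\big|\prod_{j\in F}c_j. \tag{10}$$

Fix a set F of d indices, and let X be binomial with parameters n−d and p. Then

$$\mathbb E\Big[\mathbf 1_{|J|>4d}\prod_{j\in F}\frac{\delta_j}p\Big]=\Pr(X>3d)\le\frac{\mathbb E\,3^X}{3^{3d}}\le\Big(\frac{e^2}{27}\Big)^d<2^{-d}.$$

By (10), the outcomes with |J| > 4d contribute less than 2^{−d} vol Z to 𝔼 vol K_n. By (8), some outcome with |J| ≤ 4d has vol K_n > 0. **Q.E.D.**
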